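# A Likelihood-Ratio Proof of MLE Asymptotics Under Controlled Communication With Linearly Growing Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a simpler proof of the main asymptotic theorem of Han, You, Xie, Wu, and Shi on the maximum-likelihood estimator (MLE) under stochastic sensor scheduling. The model is linear and Gaussian, with bounded observation matrices. Its likelihood ratio is the exponential of a quadratic and has mean one, and this identity replaces the moment integrals, the Lyapunov condition and the central limit theorem of the original proof. Asymptotic normality, for a nonsingular limiting information matrix, and the limit of the transmission rate are obtained as originally stated. Strong consistency and asymptotic unbiasedness are obtained when the information grows linearly, which is less than the original proof uses. An example shows that these two claims are false under the printed hypotheses alone. Under the same growth condition, the argument bounds all moments of the error and covers schedulers with feedback.**

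***Index Terms*—Wireless sensor networks, maximum likelihood estimation, event-based communication, likelihood ratio, asymptotic normality.**

## I. Introduction

A WIRELESS sensor can usually measure more than it can afford to report, and much of networked estimation theory concerns what is lost by reporting less. One line of work shortens each packet. For example, Ribeiro and Giannakis [1] studied the MLE from one-bit messages, and Liu *et al.* [2] studied asymptotically efficient recursive identification under one-bit communication. Another line sends fewer packets. Wu *et al.* [3] used a deterministic threshold to select measurements for state estimation. You *et al.* [4] did so for parameter estimation, where the resulting MLE must be found numerically.

Han *et al.* [5] instead let the sensor stay silent with a probability that is a Gaussian-shaped function of its measurement. Silence then acts as a measurement with an enlarged noise covariance; see also the account of implicit measurements by Schmitt and Noack [6]. The work closest to ours is that of Han, You, Xie, Wu, and Shi [7], [8], who applied this policy to a deterministic parameter and found the MLE in closed form. Their main result [7, Theorem 3] asserts strong consistency, asymptotic unbiasedness, asymptotic normality and a limit for the transmission rate. Its proof integrates the first two moments of the score, applies strong laws of large numbers, verifies a Lyapunov condition and invokes the Lindeberg–Feller theorem. We are not aware of a later proof.

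We prove the theorem from the fact that a likelihood ratio has mean one. The idea that a quadratic log-likelihood forces normality is due to Le Cam [9]. Sweeting [10] derived weak consistency and asymptotic normality from conditions on the observed information alone. Geyer [11, Section 3] used the same mean-one identity for exactly quadratic models, obtaining exact conditional normality when the law of the Hessian is free of the parameter. Here that law depends on the parameter, but the Hessian has a deterministic upper bound. The identity therefore also controls all moments of the score, which leads to the almost sure and moment statements. We use no theorem of [7] or [9]–[11]. Our contributions are the following.

1) We prove the four parts of [7, Theorem 3] without computing a moment of the score and without a central limit theorem. Parts 3 and 4 need no hypothesis beyond those stated there. Parts 1 and 2 are proved when the information grows linearly, a condition implicit in the proof in [7].
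2) We show by an example that parts 1 and 2 are false if no condition is added to the printed statement.
3) Under linear growth of the information, the same proof gives the rate $N^{-1/2}$ in every $L^p$. It allows the scheduler's reference to be unbounded and to depend on past data, so it also yields the adaptive result [7, Theorem 4] under that condition.

Section II sets up the problem, and Section III derives the identity and the MLE. Section IV states the asymptotic results, whose proofs are in the Appendix. Section V contains the example and a comparison with the original proof. Section VI concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|y\|_X^2=y^\top Xy$, and $f_X$ for the density of $\mathcal N(0,X)$. Symmetric matrices carry the semidefinite order, $\lambda_{\min}$ is the least eigenvalue, and $\dagger$ denotes the pseudoinverse. For random vectors or matrices, $X_N=O_*(r_N)$ means that $\limsup_N\mathbb E\|X_N/r_N\|^p<\infty$ for every $p\ge1$. By the Cauchy–Schwarz inequality, these rates multiply under products. Moreover, $X_N=O_*(N^{-1/2})$ implies $X_N\xrightarrow{a.s.}0$, because a tail of the series $\sum_N\|X_N\|^4$ has finite expectation (Cantelli's argument).

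## II. Problem Statement

A sensor observes an unknown $\theta\in\mathbb R^n$ through

$$x_k=H_k^\top\theta+\nu_k,\qquad k\ge1. \tag{1}$$

The noises $\nu_k\in\mathbb R^m$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma>0$. The matrices $H_k\in\mathbb R^{n\times m}$ are deterministic and bounded, so we may fix $b\ge1$ with $H_k\Sigma^{-1}H_k^\top\le b\mathbf I_n$ for all $k$.

Let $\zeta_k$ be i.i.d. uniform on $[0,1]$ and independent of the noises. The sensor stays silent ($\gamma_k=0$) if $\zeta_k\le\varphi_k(x_k)$ and transmits ($\gamma_k=1$) otherwise, where

$$\varphi_k(x):=\exp\left(-\tfrac12\|x-\tau_k\|^2_{\Delta_k^{-1}}\right). \tag{2}$$

The estimator records $z_k=x_k$ after a transmission and a symbol $z_k=*$ after a silence. Put $\mathcal Z_N:=(z_1,\dots,z_N)$ and $\bar\gamma_N:=\frac1N\sum_{k=1}^N\gamma_k$.

The scaling matrices $\Delta_k>0$ are deterministic. The reference $\tau_k\in\mathbb R^m$ may be any measurable function of $\mathcal Z_{k-1}$ that does not involve $\theta$. This includes the deterministic references of [7, Theorem 3] and the adaptive references of [7, Theorem 4].

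We address three questions.

1) What is the likelihood ratio of $\mathcal Z_N$ between two parameter values?
2) How does the asymptotic behavior of the MLE follow from it?
3) Is persistent excitation of $\{H_k\}$ enough for consistency?

## III. Likelihood Ratio and MLE With Scheduled Measurements

This section contains the only integral that we evaluate. Define the effective measurement and its nominal covariance by

$$y_k:=\gamma_kx_k+(1-\gamma_k)\tau_k,\qquad R_k:=\Sigma+(1-\gamma_k)\Delta_k,$$

and set

$$S_N:=\sum_{k=1}^NH_kR_k^{-1}H_k^\top,\qquad G_N:=\sum_{k=1}^NH_kR_k^{-1}\left(y_k-H_k^\top\theta\right). \tag{3}$$

Since $R_k\ge\Sigma$, each summand of $S_N$ lies between $0$ and $b\mathbf I_n$.

*Lemma 1:* Let $a_k:=\det(\mathbf I_m+\Sigma\Delta_k^{-1})^{-1/2}$. The conditional probability of silence is

$$\alpha_k:=\Pr\{\gamma_k=0\mid\mathcal Z_{k-1}\}=a_k\exp\left(-\tfrac12\|\tau_k-H_k^\top\theta\|^2_{(\Sigma+\Delta_k)^{-1}}\right). \tag{4}$$

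The data have the density

$$p_\theta(\mathcal Z_N)=C(\mathcal Z_N)\exp\Big(-\tfrac12\sum_{k=1}^N\|y_k-H_k^\top\theta\|^2_{R_k^{-1}}\Big), \tag{5}$$

where neither $C$ nor the dominating measure depends on $\theta$. For every $u\in\mathbb R^n$,

$$\mathbb E\exp\left(u^\top G_N-\tfrac12u^\top S_Nu\right)=1, \tag{6}$$

$$\mathbb E\exp\left(u^\top G_N\right)\le\exp\left(\tfrac12bN\|u\|^2\right). \tag{7}$$

*Proof:* We have $\varphi_k(x)=\det(2\pi\Delta_k)^{1/2}f_{\Delta_k}(\tau_k-x)$. Gaussian covariances add under convolution, so

$$\alpha_k=\int\varphi_k(x)f_\Sigma(x-H_k^\top\theta)\,\mathrm dx=\det(2\pi\Delta_k)^{1/2}f_{\Sigma+\Delta_k}(\tau_k-H_k^\top\theta),$$

which is (4).

Equip $\mathbb R^m\cup\{*\}$ with Lebesgue measure plus a unit mass at $*$. Given $\mathcal Z_{k-1}$, the density of $z_k$ is $(1-\varphi_k(x))f_\Sigma(x-H_k^\top\theta)$ at $x\in\mathbb R^m$, and it is $\alpha_k$ at $*$. In both cases it equals $\exp(-\frac12\|y_k-H_k^\top\theta\|^2_{R_k^{-1}})$ times a factor free of $\theta$. Multiplying over $k$ gives (5).

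Expanding the squares in (5), we get

$$p_{\theta+u}=p_\theta\exp\left(u^\top G_N-\tfrac12u^\top S_Nu\right).$$

The left side integrates to one, which proves (6). Then (7) follows from $S_N\le bN\mathbf I_n$. ■

The closed form of [7, Theorem 1] can be read off from (5).

*Theorem 1:* The MLE of minimum norm is

$$\hat\theta_N=S_N^\dagger\sum_{k=1}^NH_kR_k^{-1}y_k. \tag{8}$$

Whenever $S_N$ is invertible, the MLE is unique and

$$\hat\theta_N-\theta=S_N^{-1}G_N. \tag{9}$$

*Proof:* Maximizing (5) is a weighted least squares problem, and (8) is the minimum-norm solution of its normal equations. Subtracting $\theta=S_N^{-1}S_N\theta$ gives (9). ■

## IV. Asymptotic Analysis of the MLE

We now turn to large $N$. Replacing each summand of $S_N$ by its conditional mean given $\mathcal Z_{k-1}$ produces the information matrix

$$J_N:=\sum_{k=1}^NH_k\left[(1-\alpha_k)\Sigma^{-1}+\alpha_k(\Sigma+\Delta_k)^{-1}\right]H_k^\top. \tag{10}$$

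For deterministic references, $J_N$ is deterministic and equals the matrix $\mathfrak I_N$ of [7, (27)]. Indeed, the bracket is $\Sigma^{-1}-\alpha_k\Sigma^{-1}\Omega_k\Sigma^{-1}$ with $\Omega_k=\Sigma-\Sigma(\Sigma+\Delta_k)^{-1}\Sigma$. (We read [7, (10)] as this formula and [7, (7)] as our (4), correcting evident misprints.)

Linear growth of the information has the following meaning.

*Assumption 1:* There are constants $\delta>0$ and $N_0\ge1$ such that $J_N\ge\delta N\mathbf I_n$ almost surely for all $N\ge N_0$.

*Remark 1:* Each of the following conditions implies Assumption 1.

a) The references are deterministic and $J_N/N$ has a nonsingular limit.

b) The $\Delta_k$ are bounded and the persistent excitation condition of [7] holds:

$$\liminf_{N\to\infty}\lambda_{\min}\Big(\frac1N\sum_{k=1}^NH_k\Sigma^{-1}H_k^\top\Big)>0. \tag{11}$$

Case a) is immediate. In case b), choose $\kappa$ with $\Delta_k\le\kappa\Sigma$ for all $k$. The bracket in (10) is then at least $(1+\kappa)^{-1}\Sigma^{-1}$.

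The next proposition recovers the Cramér–Rao lower bound (CRLB) of [7, Proposition 1]. It interprets the limiting covariance and is not needed to prove the theorems.

*Proposition 1:* The score $G_N$ has mean zero, and the Fisher information is $\mathbb E[G_NG_N^\top]=\mathbb E[J_N]$. If this matrix is invertible, every unbiased estimator based on $\mathcal Z_N$ with finite variance has covariance at least $(\mathbb E[J_N])^{-1}$.

All the estimates that we need are collected in one lemma.

*Lemma 2:*

1) The sequences $G_N$, $S_N-J_N$ and $\sum_{k=1}^N(\gamma_k-1+\alpha_k)$ are $O_*(\sqrt N)$.
2) Under Assumption 1, $S_N$ is invertible for $N\ge N_0$ and $S_N^{-1}=O_*(1/N)$.

We can now state the main theorem.

*Theorem 2:* Consider the model (1) and the policy (2). In parts 1–3, let Assumption 1 hold.

1) Consistency: $\hat\theta_N\xrightarrow{a.s.}\theta$.
2) Asymptotic unbiasedness: $\mathbb E[\hat\theta_N]\to\theta$. In fact, $\hat\theta_N-\theta=O_*(N^{-1/2})$.
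3) Asymptotic normality: if $J_N/N\xrightarrow{a.s.}W$ for a deterministic matrix $W$, then

$$\sqrt N(\hat\theta_N-\theta)\xrightarrow{d}\mathcal N(0,W^{-1}),\qquad N\,\mathbb E\big[(\hat\theta_N-\theta)(\hat\theta_N-\theta)^\top\big]\to W^{-1}.$$

4) Average transmission rate: $\bar\gamma_N-1+\frac1N\sum_{k=1}^N\alpha_k\xrightarrow{a.s.}0$. In particular, whenever the limit on the right exists,

$$\bar\gamma_N\xrightarrow{a.s.}1-\lim_{N\to\infty}\frac1N\sum_{k=1}^N\alpha_k.$$

*Remark 2:* For deterministic references, these statements contain the four conclusions of [7, Theorem 3]. Part 3 of that theorem supposes that $W$ exists and inverts it, so Assumption 1 is automatic there by Remark 1a). Part 4 does not use Assumption 1. Parts 1 and 2 are printed under (11) with bounded $H_k$ and $\tau_k$, and Section V-A shows that they are false in that form. Their proof in [7] takes $S_N/N$ to converge and inverts the limit; see [7, (59)] and the lines after it. That proof thus works in case a) of Remark 1, whereas ours does not require a limit.

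We next treat feedback. Fix $\hat\theta_0^*\in\mathbb R^n$ and $P_0>0$. Algorithm 1 of [7] is recursive least squares applied to $(y_k,R_k)$. By the matrix inversion lemma, its step $k$ adds $H_kR_k^{-1}H_k^\top$ to $P_{k-1}^{-1}$ and adds $H_kR_k^{-1}y_k$ to $P_{k-1}^{-1}\hat\theta_{k-1}^*$. The adaptive scheme is therefore

$$\hat\theta_N^*=(P_0^{-1}+S_N)^{-1}\Big(P_0^{-1}\hat\theta_0^*+\sum_{k=1}^NH_kR_k^{-1}y_k\Big),\qquad\tau_k=H_k^\top\hat\theta^*_{k-1}. \tag{12}$$

Let $J_N^+$ be the deterministic matrix obtained from (10) by putting $a_k$ in place of $\alpha_k$.

*Theorem 3:* Consider the scheme (12) under Assumption 1. This assumption holds, in particular, in case b) of Remark 1 or if $J_N^+/N$ has a nonsingular limit.

1) Consistency: $\hat\theta_N^*\xrightarrow{a.s.}\theta$.
2) Asymptotic normality: if $J_N^+/N\to W_+$, then $\sqrt N(\hat\theta_N^*-\theta)\xrightarrow{d}\mathcal N(0,W_+^{-1})$.
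3) Average transmission rate: if $\frac1N\sum_{k=1}^Na_k\to\bar a$, then $\bar\gamma_N\xrightarrow{a.s.}1-\bar a$.

The same conclusions hold if the batch MLE (8) is fed back instead, that is, if $\hat\theta_N^*=\hat\theta_N$ for $N\ge1$.

## V. Example and Comparison

### A. Persistent Excitation Alone Is Not Enough

Condition (11) does not involve $\Delta_k$, so it cannot prevent the sensor from remaining silent forever.

*Example 1:* Take $n=m=1$, $H_k=\Sigma=\theta=1$, $\tau_k=0$ and $\Delta_k=4^k$. Then (11) holds, and $H_k$ and $\tau_k$ are bounded. We have $\Pr\{\gamma_k=1\mid x_k\}\le x_k^2/(2\cdot4^k)$ and $\mathbb E[x_k^2]=2$. The probability that a transmission ever occurs is thus at most $\sum_{k\ge1}4^{-k}=1/3$. Hence, with probability at least $2/3$, $\hat\theta_N=0$ for every $N$, and consistency fails.

Next, $\hat\theta_N=S_N^{-1}\sum_{k\le N}\gamma_kx_k$, and $S_N\ge1$ once a transmission has occurred. Since $\mathbb E|x_1|^3\le(\mathbb E[x_1^2]\,\mathbb E[x_1^4])^{1/2}=\sqrt{20}$,

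$$\mathbb E|\hat\theta_N|\le\sum_{k\ge1}\mathbb E\big[\gamma_k|x_k|\big]\le\frac{\mathbb E|x_1|^3}{6}<\frac34.$$

So asymptotic unbiasedness fails too. The scheme (12) with $\hat\theta_0^*=0$ is also inconsistent for these $\Delta_k$, because its estimate and reference stay at zero until the first transmission.

### B. Comparison With the Original Proof

The table lists what each argument needs once the MLE has been found.

| Step | Proof in [7] | Present proof |
|---|---|---|
| Mean and covariance of the score | Integrated using the mean and covariance of a tilted Gaussian | Not needed |
| Almost sure limits | Separate second-moment calculations and strong laws | One exponential bound, then summable fourth moments |
| Asymptotic unbiasedness | Dominated convergence, with no dominating variable given | The estimate that gives consistency |
| Normality of the score | $(2+\varepsilon)$-moment bounds, Lyapunov condition, Lindeberg–Feller theorem | Cauchy–Schwarz applied to (6), and the continuity theorem |
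| Feedback | Referred to the independent case, although feedback destroys independence | Covered, since the $z_k$ are never assumed independent |

## VI. Concluding Remarks

We have derived the asymptotic theory of the scheduled MLE, under linear growth of the information, from the identity (6) and the bound $0\le S_N\le bN\mathbf I_n$. The bound turns the identity into moment estimates, and convergence of $S_N/N$ turns it into the Gaussian limit. Example 1 shows that some condition beyond persistent excitation is required. We do not claim that linear growth is necessary for consistency, and finding the exact condition is a natural next question.

## Appendix

Besides elementary measure theory, we use three standard facts on convergence in distribution.

- (F1) If $\mathbb Ee^{u^\top X_N}\to e^{u^\top Wu/2}$ for every $u$, then $X_N\xrightarrow{d}\mathcal N(0,W)$. This is the continuity theorem for moment generating functions [14], combined with the Cramér–Wold device.
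- (F2) If $X_N\xrightarrow{d}X$ and the matrices $A_N$ converge almost surely to a constant $A$, then $A_NX_N\xrightarrow{d}AX$. Adding a term that tends to zero almost surely does not change the limit. This is Slutsky's lemma [15, Chapter 2].
- (F3) Convergence in distribution with bounded fourth moments implies convergence of second moments [15, Chapter 2].

*Proof of Proposition 1:* Let $L(u)$ be the integrand in (6). For $\|u\|\le1$, $L$ and its first two derivatives are bounded by $C_Ne^{2\|G_N\|}$ for a constant $C_N$. This bound is square integrable by (7), so we may differentiate under the expectation. Differentiating (6) at $u=0$ gives Bartlett's identities $\mathbb E[G_N]=0$ and $\mathbb E[G_NG_N^\top]=\mathbb E[S_N]=\mathbb E[J_N]$.

An unbiased estimator $\tilde\theta$ satisfies $\mathbb E[\tilde\theta L(u)]=\theta+u$, whence $\mathbb E[\tilde\theta G_N^\top]=\mathbf I_n$. With $F:=\mathbb E[J_N]$, it follows that $0\le\mathrm{Cov}(\tilde\theta-F^{-1}G_N)=\mathrm{Cov}(\tilde\theta)-F^{-1}$. ■

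*Proof of Lemma 2:*

1) Let $X_N$ be an entry of any of the three sequences. We claim that

$$\mathbb Ee^{tX_N}\le e^{Nb^2t^2/2},\qquad t\in\mathbb R. \tag{13}$$

For $G_N$, this follows from (7) and $b\ge1$. In the other two cases, $X_N=\sum_{k\le N}d_k$, where $d_k$ is a function of $\mathcal Z_k$ with $|d_k|\le b$ and $\mathbb E[d_k\mid\mathcal Z_{k-1}]=0$. As in Hoeffding [12] and Azuma [13], bounding $e^{td}$ by its chord on $[-b,b]$ gives

$$\mathbb E[e^{td_k}\mid\mathcal Z_{k-1}]\le\cosh(bt)\le e^{b^2t^2/2},$$

and successive conditioning gives (13).

Taking $t=\pm N^{-1/2}$, we obtain $\mathbb E\cosh(X_N/\sqrt N)\le e^{b^2/2}$. Every power $|x|^p$ is bounded by a multiple of $\cosh x$, so $X_N=O_*(\sqrt N)$.

2) For $N\ge N_0$ we have $S_N\ge A:=\sum_{k\le N_0}H_k(\Sigma+\Delta_k)^{-1}H_k^\top$. If $u^\top Au=0$, then $H_k^\top u=0$ for all $k\le N_0$, so $J_{N_0}u=0$ and $u=0$. Thus $c:=\lambda_{\min}(A)$ is a positive constant.

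Put $D_N:=\|S_N-J_N\|$. If $D_N\le\delta N/2$, then $\|S_N^{-1}\|\le2/(\delta N)$ by Assumption 1. Otherwise $\|S_N^{-1}\|\le1/c\le(2D_N/(\delta N))^2/c$. In either case,

$$N\|S_N^{-1}\|\le\frac2\delta+\frac4{c\delta^2}\cdot\frac{D_N^2}N,$$

and the right side is $O_*(1)$ by part 1. ■

*Proof of Theorem 2:*

1) and 2) By (9) and Lemma 2,

$$\hat\theta_N-\theta=S_N^{-1}G_N=O_*(1/N)\,O_*(\sqrt N)=O_*(N^{-1/2}).$$

Hence the error tends to zero almost surely and in mean.

3) Assumption 1 gives $W\ge\delta\mathbf I_n$, and Lemma 2 gives $S_N/N\xrightarrow{a.s.}W$. Fix $u$ and put

$$T_N:=\frac{u^\top G_N}{\sqrt N},\qquad V_N:=\frac{u^\top S_Nu}{2N},\qquad v:=\frac{u^\top Wu}2.$$

By (6), $\mathbb Ee^{T_N-V_N}=1$. By (7), $\mathbb Ee^{2T_N}\le e^{2b\|u\|^2}$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the Cauchy–Schwarz inequality gives

$$\left|e^{-v}\,\mathbb Ee^{T_N}-1\right|=\left|\mathbb E\left[e^{T_N}\left(e^{-v}-e^{-V_N}\right)\right]\right|\le e^{b\|u\|^2}\left(\mathbb E\left[(V_N-v)^2\right]\right)^{1/2}.$$

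The right side tends to zero by bounded convergence, as $0\le V_N\le b\|u\|^2/2$. Therefore $G_N/\sqrt N\xrightarrow{d}\mathcal N(0,W)$ by (F1). By (F2),

$$\sqrt N(\hat\theta_N-\theta)=(S_N/N)^{-1}\frac{G_N}{\sqrt N}\xrightarrow{d}\mathcal N(0,W^{-1}).$$

The second moments converge by part 2 and (F3).

4) By part 1 of Lemma 2, $\frac1N\sum_{k=1}^N(\gamma_k-1+\alpha_k)=O_*(N^{-1/2})$, so it tends to zero almost surely. ■

*Proof of Theorem 3:* Since $\alpha_k\le a_k$ and $(\Sigma+\Delta_k)^{-1}\le\Sigma^{-1}$,

$$0\le J_N-J_N^+\le b\sum_{k=1}^N(a_k-\alpha_k)\,\mathbf I_n. \tag{14}$$

The left inequality shows that a nonsingular limit of $J_N^+/N$ implies Assumption 1.

The reference $\tau_k$ is a function of $\mathcal Z_{k-1}$, so Theorem 2 applies to the batch MLE $\hat\theta_N$ computed from the same data. For $N\ge N_0$, (8), (12) and Lemma 2 give

$$\hat\theta_N^*-\hat\theta_N=(P_0^{-1}+S_N)^{-1}P_0^{-1}(\hat\theta_0^*-\hat\theta_N)=O_*(1/N).$$

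If the batch MLE is fed back, this difference is zero. In both cases $\sqrt N(\hat\theta_N^*-\hat\theta_N)\xrightarrow{a.s.}0$, which proves part 1.

By (4) and $1-e^{-x}\le x$,

$$0\le a_k-\alpha_k\le\tfrac b2\|\hat\theta_{k-1}^*-\theta\|^2\xrightarrow{a.s.}0.$$

Thus $\frac1N\sum_{k\le N}(a_k-\alpha_k)\xrightarrow{a.s.}0$, and $(J_N-J_N^+)/N\xrightarrow{a.s.}0$ by (14). Parts 2 and 3 now follow from parts 3 and 4 of Theorem 2 and (F2). ■

## References

[1] A. Ribeiro and G. B. Giannakis, "Bandwidth-constrained distributed estimation for wireless sensor networks—Part I: Gaussian case," *IEEE Trans. Signal Process.*, vol. 54, no. 3, pp. 1131–1143, Mar. 2006.

[2] X. Liu, J. Ke, M. Shao, and Y. Zhao, "Asymptotically efficient recursive identification under one-bit communications achieving original CRLB," arXiv:2603.11964, 2026.

[3] J. Wu, Q.-S. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, vol. 58, no. 4, pp. 1041–1046, Apr. 2013.

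[4] K. You, L. Xie, and S. Song, "Asymptotically optimal parameter estimation with scheduled measurements," *IEEE Trans. Signal Process.*, vol. 61, no. 14, pp. 3521–3531, Jul. 2013.

[5] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 10, pp. 2661–2675, Oct. 2015.

[6] E. J. Schmitt and B. Noack, "A unified framework for innovation-based stochastic and deterministic event triggers," arXiv:2503.13043, 2025.

[7] D. Han, K. You, L. Xie, J. Wu, and L. Shi, "Optimal parameter estimation under controlled communication over sensor networks," *IEEE Trans. Signal Process.*, vol. 63, no. 24, Dec. 2015, doi: 10.1109/TSP.2015.2469639.

[8] D. Han, K. You, L. Xie, J. Wu, and L. Shi, "Stochastic packet scheduling for optimal parameter estimation," in *Proc. IEEE Conf. Decision Control*, 2015, doi: 10.1109/CDC.2015.7402678.

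[9] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. New York, NY, USA: Springer, 2000.

[10] T. J. Sweeting, "Uniform asymptotic normality of the maximum likelihood estimator," *Ann. Statist.*, vol. 8, no. 6, pp. 1375–1381, 1980; corrections, vol. 10, no. 1, p. 320, 1982.

[11] C. J. Geyer, "Asymptotics of maximum likelihood without the LLN or CLT or sample size going to infinity," *Inst. Math. Stat. Collect.*, vol. 10, pp. 1–24, 2013, arXiv:1206.4762.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[13] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, no. 3, pp. 357–367, 1967.

[14] J. H. Curtiss, "A note on the theory of moment generating functions," *Ann. Math. Statist.*, vol. 13, no. 4, pp. 430–433, 1942.

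[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, U.K.: Cambridge Univ. Press, 1998.
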